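# Hiding One Bit: A Short Proof that Submodular Functions Cannot Be Minimized from Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Balkanski and Singer proved that there is an efficiently PAC-learnable family of submodular functions with range in $[0,1]$ that cannot be minimized to additive error $1/2-o(1)$ from polynomially many samples, whatever their distribution. We give a short, self-contained proof of this theorem using a different family. The lower bound compares just two functions, and the learner is the elimination algorithm for disjunctions, run twice. The probabilistic part of the proof consists of averaging and union bounds. The argument extends to $2^{o(n)}$ samples on $n$ elements, and the learner is proper and uses $O((n+\log(1/\delta))/\epsilon)$ samples.

## 1 Introduction

A function $f:2^N\to\mathbb R$ on a ground set of $n$ elements is submodular if, for each element $a$, the marginal $f(S\cup\{a\})-f(S)$ is nonincreasing in $S\subseteq N\setminus\{a\}$. Such a function can be minimized in polynomial time by an algorithm that chooses where to evaluate it [GLS81]. Balkanski and Singer [BS17] showed that training data is no substitute for this choice, even when the data suffices to learn the function.

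**Optimization from samples.** The *error* of a set $S$ is
$$\mathrm{err}_f(S):=f(S)-\min_{T\subseteq N}f(T).$$
A *sample* is a pair $(S,f(S))$ with $S$ drawn from a distribution $\mathcal D$, and samples are independent. Let $\mathcal F$ be a family of functions with range in $[0,1]$.

- $\mathcal F$ is *$\alpha$-optimizable from samples over $\mathcal D$* if, for each $\delta\in(0,1)$, some algorithm given $\mathrm{poly}(n)$ samples of any $f\in\mathcal F$ returns a set of error at most $\alpha$ with probability at least $1-\delta$.
- $\mathcal F$ is *efficiently PAC-learnable* if some algorithm, for all $\mathcal D$, $f\in\mathcal F$ and $\epsilon,\delta\in(0,1)$, uses $\mathrm{poly}(n,1/\epsilon,1/\delta)$ samples and time and, with probability at least $1-\delta$, returns $\tilde f$ with $\mathbb E_{S\sim\mathcal D}|\tilde f(S)-f(S)|\le\epsilon$.

The main theorem of [BS17] (Theorem 8 there) gives a submodular family that is efficiently PAC-learnable but is not $(1/2-o(1))$-optimizable over any distribution. Its lower bound hides a random partition and applies Chernoff bounds. Its learner combines a halfspace classifier with up to $n+1$ linear regressions, and is analyzed through eight auxiliary lemmas, VC dimension and Rademacher complexity. This suggests a question:

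*How little needs to be hidden from the samples?*

**Main result.** One bit is enough. We prove the full theorem with a family in which, for every distribution, there are *two* functions that the samples do not separate and whose errors on any set add up to at least $1-o(1)$. This shortens both halves of the proof. The lower bound needs no concentration inequality, and the learner can try both values of the bit.

**Technical overview.** Split $N$ into two fixed halves $X$ and $Y$. The hidden bit says which half is the good half $G$. Our function is a masked version of the Hamming distance $|S\triangle G|$, and the constant $1/2$ comes from the identity $|S\triangle X|+|S\triangle Y|=n$.

The distance is the sum of $|S\setminus G|$ and $|G\setminus S|$. We make the first term equal to $|S|$ on small sets, and constant on sets that meet a small random mask. A fixed set is either small or very likely to meet the mask, so this term rarely depends on $G$. The second term is treated in the same way, as a function of $N\setminus S$ and with its own mask. Finally, we choose the two constants so that each label shows which masks were met. Learning a mask is then learning a disjunction.

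### 1.1 Related work

Optimization from samples was introduced by Balkanski, Rubinstein and Singer [BRS17]. From that paper and [BS17] we take the masking elements, the separate treatment of small and large sets, and the plan of proving indistinguishability by averaging and combining it with a gap. The theorem is restated in recent work on offline optimization [QWTX26], but we know of no earlier proof other than the original.

Truncations like $\min(|S|,|S\cap B|+k)$ are a standard way to hide a set [SF08, GHIM09]. Sums of the form $r_1(S)+r_2(N\setminus S)$ come from matroid intersection, and Harvey [Har08] used the rank-one case for query lower bounds. Chakrabarty, Chen and Khanna [CCK21] used pairs of functions related to nested matroids for parallel lower bounds. Chakrabarty, Graur, Jiang and Sidford [CGJS22] built a two-sided mask from Harvey's function. The part they hide is scaled by $O(1/n)$, whereas here it must account for half of the range.

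Comparing two hypotheses is Le Cam's method. The learner uses Valiant's elimination algorithm [Val84] and the Occam's razor argument [BEHW87]. Everything needed from these sources is proved below.

## 2 Warm up: the Uniform Distribution

Throughout, $\bar S:=N\setminus S$, and $N=X\cup Y$ is a fixed partition with $|X|=\lfloor n/2\rfloor$ and $|Y|=\lceil n/2\rceil$. Section 3 uses nothing else from this section.

### 2.1 Hardness from two functions

For $G\in\{X,Y\}$, consider Harvey's function (see [CGJS22, Section 3.1]):
$$u_G(S):=\tfrac12\left(\mathbf 1[S\cap\bar G\neq\emptyset]+\mathbf 1[\bar S\cap G\ne\emptyset]\right).$$
It is $0$ at $G$ and at least $1/2$ elsewhere, so no set has error below $1/2$ for both $u_X$ and $u_Y$. It equals $1$ unless $S\subseteq G$ or $S\supseteq G$, which has exponentially small probability for uniform $S$. Polynomially many uniform samples therefore cannot separate $u_X$ from $u_Y$. Other distributions can, since the value of any singleton reveals $G$.

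### 2.2 A matching upper bound

As observed in [BS17], the constant $1/2$ is the best possible. If $f$ is submodular with range in $[0,1]$ and $T$ is a minimizer, then $f(\emptyset)+f(N)\le f(T)+f(\bar T)\le f(T)+1$. A fair coin toss between $\emptyset$ and $N$ thus has expected error at most $1/2$.

## 3 General Distribution

**The construction.** Fix an integer $1\le k\le n/2$, which will eventually be $\lceil n^{2/3}\rceil$. Put $t:=\lceil n/2\rceil+k$ and $Z:=2t+1$, so that $n<Z\le n+2k+2$. For a set $B$ with $|B|\le\lceil n/2\rceil$, a *mask* $M\subseteq N$, and $\theta\in\{\frac12,\frac14\}$, define
$$
r^{\theta}_{B,M}(S):=\begin{cases}\min(|S|,\ |S\cap B|+k)&\text{if }S\cap M=\emptyset,\\ t+\theta&\text{otherwise.}\end{cases}
$$
The family $\mathcal F$ consists of the functions
$$
f_{G,M,L}(S):=\frac1Z\left(r^{1/2}_{\bar G,M}(S)+r^{1/4}_{G,L}(\bar S)\right),\qquad G\in\{X,Y\},\quad M,L\subseteq N. \tag{1}
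$$
The offsets $\frac12$ and $\frac14$ matter only for learning. Since $|B|+k\le t$, every set $S$ satisfies
$$
|S\cap B|\le r^\theta_{B,M}(S)\le t+\theta. \tag{2}
$$

### 3.1 Submodularity

**Lemma 1.** *Every function in $\mathcal F$ is submodular and has range in $[0,1]$.*

*Proof.* The range follows from (2). If $h$ is nondecreasing and submodular, then so is $\min(c,h)$ for any constant $c$. Indeed, its marginal is the smaller of $h(S\cup\{a\})-h(S)$ and $\max(0,c-h(S))$, and both are nonnegative and nonincreasing in $S$. Applying this twice shows that
$$
r^\theta_{B,M}(S)=\min\Big(t+\theta,\ \ |S\cap B|+\min(k,|S\setminus B|)+(t+\theta)\,|S\cap M|\Big)
$$
is submodular. Replacing $S$ by $\bar S$, adding, and scaling by $1/Z$ all preserve submodularity. □

### 3.2 Inapproximability

When the masks are understood, we write $f_G$ for $f_{G,M,L}$ and $\mathrm{err}_G$ for its error. Let
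$$\alpha:=\frac12-\frac{6k}{n}.$$

**Lemma 2 (Indistinguishability).** *For every distribution $\mathcal D$ there are disjoint masks $M,L$ of size $k$ such that*
$$\Pr_{S\sim\mathcal D}[f_X(S)\ne f_Y(S)]\le 2e^{-k^2/n}.$$

*Proof.* Let $(M,L)$ be a uniformly random pair of disjoint $k$-sets, so that each is a uniformly random $k$-set. Fix $S$. The first term of (1) does not depend on $G$ if $S$ meets $M$. Nor does it if $S$ misses $M$ and $|S|\le k$, since it then equals $|S|$. If $|S|>k$, drawing the elements of $M$ one at a time gives
$$\Pr[S\cap M=\emptyset]\le(1-k/n)^k\le e^{-k^2/n}.$$
The same reasoning applies to the second term, with $\bar S$ and $L$. Hence $\Pr_{M,L}[f_X(S)\ne f_Y(S)]\le 2e^{-k^2/n}$ for every $S$. Average over $S\sim\mathcal D$, and fix a pair $(M,L)$ that does at least as well as the average. □

**Lemma 3 (Gap).** *If $M,L$ are disjoint and of size $k$, then $\mathrm{err}_X(S)+\mathrm{err}_Y(S)>2\alpha$ for all $S\subseteq N$.*

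*Proof.* By (2), $Zf_G(S)\ge|S\setminus G|+|G\setminus S|=|S\triangle G|$.

Now let $T:=(G\setminus M)\cup L$. Then $T$ misses $M$ and $T\cap\bar G\subseteq L$. Likewise, $\bar T$ misses $L$ and $\bar T\cap G\subseteq M$. Each of the two terms in (1) is therefore at most $2k$ at $T$, so $Zf_G(T)\le4k$ and
$$
\mathrm{err}_G(S)\ge\frac{|S\triangle G|-4k}{Z}. \tag{3}
$$
Every element lies in exactly one of $S\triangle X$ and $S\triangle Y$. Thus
$$
\mathrm{err}_X(S)+\mathrm{err}_Y(S)\ge\frac{n-8k}{Z}\ge1-\frac{10k+2}{Z}>1-\frac{12k}{n}. \qquad\square
$$

**Lemma 4.** *Fix a distribution $\mathcal D$ and a possibly randomized algorithm that receives $m$ samples, and let $\eta:=me^{-k^2/n}$. For some $f\in\mathcal F$, the output has error greater than $\alpha$ with probability at least $\frac12-\eta$. Also, for some $f\in\mathcal F$, its expected error is at least $\alpha-\eta$.*

*Proof.* Take the masks from Lemma 2. Run the algorithm on $f_X$ and on $f_Y$, with the same sampled sets and the same random bits. By a union bound, with probability at least $1-2\eta$ the two runs see the same labels and so return the same set. In that case, by Lemma 3, their errors sum to more than $2\alpha$, and at least one exceeds $\alpha$.

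The two probabilities of error greater than $\alpha$ therefore sum to at least $1-2\eta$. Since errors are nonnegative and $2\alpha\le1$, the two expected errors sum to at least $2\alpha-2\eta$. In each sum, one term is at least half of the total. □

### 3.3 Learnability of $\mathcal F$

In (1), each term $r^\theta$ is an integer if its mask is missed and has fractional part $\theta$ otherwise. For $f=f_{G,M,L}$, the fractional part of $Zf(S)$ is thus
$$
\tfrac12\cdot\mathbf 1[S\cap M\ne\emptyset]+\tfrac14\cdot\mathbf 1[\bar S\cap L\ne\emptyset]. \tag{4}
$$
Both indicators can be read from the label.

**The learning algorithm.** The learner takes the largest masks that the samples allow and tries both halves.

---

**Algorithm 1** A proper learner for $\mathcal F$.

**Input:** samples $(S_i,f(S_i))$ for $i=1,\dots,m$.

1. Using (4), find $I:=\{i:S_i\cap M=\emptyset\}$ and $J:=\{i:\bar S_i\cap L=\emptyset\}$.
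2. Set $\tilde M:=N\setminus\bigcup_{i\in I}S_i$ and $\tilde L:=N\setminus\bigcup_{i\in J}\bar S_i$.
3. Return a function $\tilde f\in\{f_{X,\tilde M,\tilde L},\ f_{Y,\tilde M,\tilde L}\}$ that agrees with all samples.

---

**Lemma 5.** *Algorithm 1 uses $O(mn)$ arithmetic operations. For every $f\in\mathcal F$ and every $\mathcal D$, if $m\ge(2n+1+\ln(1/\delta))/\epsilon$, then with probability at least $1-\delta$,*
$$\mathbb E_{S\sim\mathcal D}|\tilde f(S)-f(S)|\le\Pr_{S\sim\mathcal D}[\tilde f(S)\ne f(S)]\le\epsilon.$$

*Proof.* Each step takes $O(n)$ operations per sample. Let $f=f_{G,M,L}$. If $i\in I$, then $S_i$ misses $\tilde M$ by construction. If $i\notin I$, then $S_i$ meets $\tilde M$, because $\tilde M\supseteq M$. So $S_i$ meets $\tilde M$ exactly when it meets $M$. In the same way, $\bar S_i$ meets $\tilde L$ exactly when it meets $L$. Hence $f_{G,\tilde M,\tilde L}$ agrees with all samples, and step 3 succeeds.

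A fixed function that differs from $f$ with probability more than $\epsilon$ agrees with all samples with probability at most $e^{-\epsilon m}$. Since $|\mathcal F|\le2^{2n+1}$, the probability that any such member of $\mathcal F$ agrees with all samples is at most $2^{2n+1}e^{-\epsilon m}\le\delta$. As $\tilde f\in\mathcal F$, this gives the second inequality. The first holds because $f$ and $\tilde f$ have range in $[0,1]$. □

### 3.4 Main Result

**Theorem 6.** *There is an efficiently PAC-learnable family $\mathcal F$ of submodular functions with range in $[0,1]$, and an $\alpha=1/2-O(n^{-1/3})$, such that $\mathcal F$ is not $\alpha$-optimizable from samples over any distribution. Moreover, over any distribution, every algorithm using polynomially many samples has expected error at least $1/2-O(n^{-1/3})$ on some member of $\mathcal F$.*

*Proof.* Take $k=\lceil n^{2/3}\rceil$, which is at most $n/2$ for large $n$. Lemma 1 gives submodularity and the range, and Lemma 5 gives learnability. For $m=\mathrm{poly}(n)$ we have $\eta\le me^{-n^{1/3}}=o(n^{-1/3})$. Lemma 4 then rules out $\alpha$-optimizability, already for $\delta=1/3$, and gives the bound on the expected error. □

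## 4 Discussion

Lemmas 1–5 hold for every admissible $k$. Given a sample budget $m=2^{o(n)}$, the choice $k=\lceil\sqrt{n\ln(mn)}\,\rceil$ makes $\eta\le1/n$. The lower bound becomes $1/2-O(\sqrt{\ln(mn)/n})$, which is still $1/2-o(1)$. In comparison, the bound in [BS17] is stated for $e^{\Omega(n^{1/4})}$ samples.

Like the learner of [BS17], Algorithm 1 uses noiseless labels. These are multiples of $1/(4Z)$, so they take only $O(\log n)$ bits.

With two candidates for $G$, an algorithm can guess correctly half of the time. Theorem 6 does not need a higher failure probability, but Appendix A shows that a longer list of candidates raises it to $1-o(1)$.

## A Failure with High Probability

**Proposition 7.** *There is an efficiently PAC-learnable family of submodular functions with range in $[0,1]$ with the following property. Over any distribution, every algorithm using polynomially many samples has, on some member of the family, error greater than $1/2-O(n^{-1/3})$ with probability $1-O(n^{-1/3})$.*

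*Proof.* First let $n=2^d$, identify $N$ with $\mathbb F_2^d$, and take $k=\lceil n^{2/3}\rceil$. In (1), let $G$ range over the $n-1$ sets $G_a:=\{x:a\cdot x=1\}$ with $a\neq0$. Each has size $n/2$, so Lemma 1 and inequality (3) hold unchanged. The learner now tries $n-1$ candidates in step 3, and the sample bound in Lemma 5 grows by $(\ln n)/\epsilon$.

The proof of Lemma 2 bounds the probability that $f_G(S)$ depends on $G$ at all. So there are disjoint masks of size $k$ for which, with probability at least $1-2\eta$, the $n-1$ runs coupled as in Lemma 4 all return the same set $S$.

The $\pm1$ indicator vectors of the sets $G_a$ are orthogonal and have squared length $n$. Their inner products with the $\pm1$ indicator vector of $S$ are $n-2|S\triangle G_a|$. Bessel's inequality gives
$$\sum_{a\ne0}\big(n-2|S\triangle G_a|\big)^2\le n^2.$$
Hence at most $n^2/(4k^2)$ indices $a$ have $|S\triangle G_a|<n/2-k$. For all other indices, (3) gives error at least $(n/2-5k)/Z>1/2-7k/n$. Averaging over $a$, there is an index for which the error is at most $1/2-7k/n$ with probability at most
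$$2\eta+\frac{n^2}{4k^2(n-1)}=O(n^{-1/3}).$$

For general $n$, fix $N'\subseteq N$ whose size is the largest power of two not exceeding $n$. Let the functions depend only on $S\cap N'$, and apply the same argument to these intersections. □
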